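# Layer-wise Forest Sparsification for Distributed SGD with Tight Communication Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layer-wise gradient sparsification lets a worker transmit one layer while it differentiates the next, but it leaves open how many entries a layer needs. The standard guarantees deteriorate with the compression ratio, so they call for a fixed fraction of the $mn$ entries of an $m\times n$ layer. We show that the right budget is $m+n$ when smoothness is measured in the spectral norm of each layer. We first prove that every matrix is the mean of a random matrix with at most $m+n-1$ nonzero entries, whose spectral norm never exceeds the Frobenius norm of the original. The number $m+n-1$ cannot be lowered. The resulting algorithm, LFS-SGD, keeps the non-convex rate and the linear speedup of dense SGD at every width, without error compensation. We then determine the number of bits that an arbitrary protocol needs to find a stationary point of a wide model. The bounds match up to one logarithm in general, and up to constants when there are enough workers. Finally, we prove that error-compensated sparsification with the same budget needs a number of iterations that grows with the width, however it selects its entries.

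## 1 INTRODUCTION

In synchronous stochastic gradient descent (S-SGD), the workers exchange a vector as large as the model at every iteration. Shi, Tang, Wang, Zhao and Chu [1] reduce this cost with LAGS-SGD, which applies Top-$k$ selection with error compensation to each layer separately. The messages can then overlap with backpropagation. Their convergence bound contains a term of order $c_{max}^3/T$, where $c_{max}$ is the largest compression ratio of a layer. They therefore give each layer as many entries as the network can hide.

This raises a basic question: how many entries does a layer need for training to be as fast as with dense gradients? Sharper analyses reduce the dependence on the compression ratio to a linear one [2], which is unavoidable for generic compressors [3]. These results regard a layer as a list of numbers. However, a layer is a matrix acting on activations, and the effect of perturbing it is bounded by the spectral norm of the perturbation. A sparse matrix can be small in that norm even when its entries are large.

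In this paper we use this structure to answer the question. For wide models, the cost of a layer is governed by its perimeter $m+n$ rather than its area $mn$. Our contributions are the following.

- We construct an unbiased sparsifier whose output is a forest on the rows and columns of the gradient. Its spectral norm is always at most the Frobenius norm of the input, and its number of entries is exactly optimal (Theorem 1).
- We prove that layer-wise forest sparsified SGD (LFS-SGD) converges at rate $O(C\Delta/T+\sigma\sqrt{C\Delta/(PT)})$ on $P$ workers. Here $C$ is the spectral smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. No dimension or compression ratio appears (Theorem 2 and Corollary 1).
- We characterize the communication needed by any protocol. For wide models, reaching gradient norm $\varepsilon$ costs
$$\sum_{l}(m_l+n_l)\cdot\frac{C\Delta}{\varepsilon^2}\cdot\min\Big\{P,\,1+\frac{\sigma^2}{\varepsilon^2}\Big\}$$
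bits, up to constants and a factor $\log(2+\sigma^2/(P\varepsilon^2))$. We obtain the corresponding law for every Schatten norm of order $q\in(1,2]$ (Theorem 3).
- We give a convex quadratic on which error compensation needs $\Omega(\sqrt{mn/k})$ iterations, for every selection rule and every constant step size (Theorem 4).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 presents the algorithm and its convergence, and Section 5 proves the optimality results. Section 6 considers the system costs, and Section 7 concludes.

## 2 RELATED WORK

Layer-wise compression was analyzed in [1] and by Dutta et al. [4]. Later work chooses per-layer budgets from estimates of the compression error [5, 6]. Error compensation now has tight analyses for contractive compressors [7] and extensions to layer-wise non-Euclidean norms [8]. The guarantees in this line depend on a contraction factor, which is $k/(mn)$ for Top-$k$ in the worst case. Unbiased sparsification [9] pays the reciprocal of this factor in its worst-case variance.

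Other studies use the geometry of the objective to save communication. They cover convex problems in $\ell_p$ geometries [10, 11] and objectives with a known smoothness matrix [12]. The closest is CORE [13], which sends projections onto shared Gaussian vectors and obtains costs governed by the trace of the Hessian. Its non-convex guarantee assumes a Lipschitz Hessian and saves a factor of at most $\varepsilon^{-1/2}d^{1/4}$ in dimension $d$. We save a factor of the order of the width, with sparse messages and no such assumption, and we prove a matching lower bound. The bit-optimal protocol in Section 5 is a quantized, layer-wise version of the CORE sketch with a different analysis.

Smoothness in spectral norms has been used to design optimizers [14, 15, 16]. Sparsifying a matrix in the spectral norm goes back to Achlioptas and McSherry [17]. Independent sampling reaches error of order $\|G\|_F$ with high probability from $O((m+n)\log(m+n))$ entries [18]. Theorem 1 removes the logarithm, holds on every outcome and identifies the exact count. Its proof combines the dependent rounding of Gandhi et al. [19] with the classical Schur test. Budgets proportional to $m+n$ have also been used as a heuristic for sparse weights [20].

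Under Euclidean assumptions, distributed optimization needs communication linear in $d$ [21]. Our lower bound uses the standard product structure of protocol transcripts, as do the lower bounds for distributed estimation [22].

## 3 PRELIMINARIES

There are $P$ workers minimizing a differentiable function $f$ of $W=(W^{(1)},\dots,W^{(L)})$, where $W^{(l)}\in\mathbb R^{m_l\times n_l}$. A convolution kernel is viewed as a matrix with one row per output channel. We write
$$d=\sum_l m_ln_l,\qquad \Lambda=\sum_l(m_l+n_l),\qquad w=\min_l\min\{m_l,n_l\}.$$

**Norms.** Let $\|A\|_{S_q}$ be the $\ell_q$ norm of the singular values of $A$. The cases $q=1,2,\infty$ are the nuclear norm, the Frobenius norm $\|A\|_F$ and the spectral norm $\|A\|_{op}$. For the whole model, put
$$|W|_q=\Big(\sum_l\|W^{(l)}\|_{S_q}^2\Big)^{1/2}.$$
Then $\|W\|=|W|_2$ is the Euclidean norm. For $1\le q\le2$ and $\theta=2/q-1$, Hölder's inequality gives
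$$|W|_\infty\le\|W\|,\qquad \|W\|^2\le|W|_1|W|_\infty,\qquad |W|_q\le|W|_1^{\theta}\|W\|^{1-\theta}.\tag{1}$$

**Error compensation.** On one layer and one worker, this method starts from $e_0=0$ and computes
$$a_t=e_t+\alpha G(W_t),\qquad W_{t+1}=W_t-u_t,\qquad e_{t+1}=a_t-u_t.\tag{2}$$
Here $G$ is a stochastic gradient, and $u_t$ keeps at most $k$ entries of $a_t$. LAGS-SGD keeps those of largest magnitude.

**Random matrices.** Let an $m\times n$ matrix $A$ have independent centered entries with $\mathbb Ee^{\lambda A_{ij}}\le e^{\nu\lambda^2/2}$ for all $\lambda$. By [23, Theorem 4.4.5], $\|A\|_{op}=O(\sqrt\nu(\sqrt m+\sqrt n+t))$ with probability at least $1-2e^{-t^2}$. Integrating over $t$ gives an absolute constant $K_0\ge1$ such that
$$\big(\mathbb E\|A\|_{op}^4\big)^{1/2}\le K_0\,\nu\,(m+n).\tag{3}$$

## 4 LAYER-WISE FOREST SPARSIFICATION

### 4.1 Algorithm

We identify the support of a matrix with a bipartite graph whose vertices are the rows and columns. The operator $\mathrm{Forest}(G)$ ignores zero rows and columns and proceeds as follows.

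1. Let $x_i$ and $y_j$ be the Euclidean norms of row $i$ and column $j$ of $G$. Set $\mu_{ij}=x_i|G_{ij}|y_j$.
2. While the support of $\mu$ contains a cycle, color its edges alternately red and blue. Let $a$ and $b$ be the smallest red and blue values. With probability $b/(a+b)$, subtract $a$ from the red edges and add $a$ to the blue edges. Otherwise, add $b$ to the red edges and subtract $b$ from the blue edges.
3. Return the matrix $F$ with $F_{ij}=\mathrm{sign}(G_{ij})\,\mu_{ij}/(x_iy_j)$.

The training algorithm sends $r\ge1$ forests per layer.

**Algorithm 1** (LFS-SGD at worker $p$). For $t=0,\dots,T-1$, run the forward pass. Then, for $l=L,\dots,1$:

1. Compute the stochastic gradient $G^p(W_t)^{(l)}$.
2. Draw $r$ independent samples $F^{p,1,(l)},\dots,F^{p,r,(l)}$ of $\mathrm{Forest}(G^p(W_t)^{(l)})$ and send them.
3. When all messages for this layer have arrived, set $W_{t+1}^{(l)}=W_t^{(l)}-\frac{\alpha}{rP}\sum_{p',i}F^{p',i,(l)}$.

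Each message depends on one layer only, so it can be sent while backpropagation continues. No residual is stored.

### 4.2 Convergence Analysis

#### 4.2.1 Notations and Assumptions

**Assumption 1.** The initial point satisfies $f(W_0)-\inf f\le\Delta$, and for all $W,H$,
$$f(W+H)\le f(W)+\langle\nabla f(W),H\rangle+\frac C2|H|_\infty^2.\tag{4}$$

**Assumption 2.** Given the query points, stochastic gradients are independent across workers and calls. For all $W$,
$$\frac1P\sum_p\mathbb EG^p(W)=\nabla f(W),\qquad \frac1P\sum_p\mathbb E\|G^p(W)-\nabla f(W)\|^2\le\sigma^2.$$

Assumption 2 allows the workers to hold different data. Let $C_2\in(0,C]$ be a constant for which (4) holds with the Euclidean norm in place of $|\cdot|_\infty$. By (1), $C_2=C$ is always valid. Conversely, Euclidean smoothness implies (4) with $C=C_2\max_l\min\{m_l,n_l\}$. Thus Assumption 1 covers the usual smooth functions and only measures their curvature differently.

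For networks, the width factor in this conversion is unnecessary. The following calculation is in the spirit of [15].

**Proposition 1.** Let $h_l=\phi_l(W^{(l)}h_{l-1})$ with $\|h_0\|\le1$. Suppose that each $\phi_l$ is twice continuously differentiable with $\phi_l(0)=0$, $\|D\phi_l[u]\|\le\|u\|$ and $\|D^2\phi_l[u,u]\|\le\|u\|^2$, as for coordinatewise $\tanh$. Let $f$ be an average of losses of $h_L$ whose gradients and Hessians have norm at most $\beta$. Then, for $\Gamma\ge1$, inequality (4) holds on the set $\{\max_l\|W^{(l)}\|_{op}\le\Gamma\}$ with $C=4\beta L^2\Gamma^{2L-2}$, at every width.

*Proof.* Differentiate along a segment with direction $H$ in this convex set. Put $z_l=W^{(l)}h_{l-1}$ and $\zeta_l=\sum_{j\le l}\|H^{(j)}\|_{op}$. We have
$$z_l'=H^{(l)}h_{l-1}+W^{(l)}h_{l-1}',\qquad z_l''=2H^{(l)}h_{l-1}'+W^{(l)}h_{l-1}''.$$
Induction gives $\|h_l\|\le\Gamma^l$ and $\|h_l'\|\le\|z_l'\|\le\Gamma^{l-1}\zeta_l$. Moreover,
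$$\|h_l''\|\le\|z_l'\|^2+\|z_l''\|\le3\Gamma^{2l-2}\zeta_L^2+\Gamma\|h_{l-1}''\|,$$
so $\|h_L''\|\le3L\Gamma^{2L-2}\zeta_L^2$. The second derivative of each loss is at most $\beta(\|h_L'\|^2+\|h_L''\|)$. It remains to use $\zeta_L^2\le L|H|_\infty^2$. ∎

For deep networks, (4) therefore holds on bounded sets, as Euclidean smoothness does. Following [1], we assume smoothness globally in the analysis.

#### 4.2.2 Main Results

**Theorem 1.** For every $G\in\mathbb R^{m\times n}$, the matrix $F=\mathrm{Forest}(G)$ satisfies $\mathbb EF=G$. On every outcome, it has at most $m+n-1$ nonzero entries and
$$\|F\|_{op}\le\|G\|_F.$$
Conversely, for every $m,n$ there is a $G$ such that any random matrix with mean $G$ and this norm bound has at least $m+n-1$ nonzero entries almost surely.

*Proof.* A cycle step keeps $\mu$ nonnegative and removes at least one edge. It preserves all row and column sums, because each vertex of the cycle meets one edge of each color. The expected change of a red edge is
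$$-a\cdot\frac b{a+b}+b\cdot\frac a{a+b}=0,$$
and likewise for a blue edge. Hence the process stops within $mn$ steps and $\mathbb EF=G$. The final support is a forest on at most $m+n$ vertices, so it has at most $m+n-1$ edges.

Since $\|x\|=\|y\|=\|G\|_F$, the Cauchy–Schwarz inequality shows that initially
$$\sum_j\mu_{ij}\le x_i^2\|G\|_F,\qquad\sum_i\mu_{ij}\le y_j^2\|G\|_F.$$
The final $\mu$ has the same sums. For unit vectors $u,v$, it follows that
$$|u^\top Fv|\le\sum_{i,j}\mu_{ij}\frac{|u_i|}{x_i}\frac{|v_j|}{y_j}\le\Big(\sum_{i,j}\mu_{ij}\frac{u_i^2}{x_i^2}\Big)^{1/2}\Big(\sum_{i,j}\mu_{ij}\frac{v_j^2}{y_j^2}\Big)^{1/2}\le\|G\|_F.$$

For the converse, choose unit vectors $u,v$ such that $\sum_{i\in I}u_i^2=\sum_{j\in J}v_j^2$ only when $I,J$ are both empty or both full. This excludes finitely many proper affine subspaces for the squared coordinates, so such vectors exist.

Let $G=uv^\top$. If $\mathbb EF=G$ and $\|F\|_{op}\le1$, then $u^\top Fv=1$ almost surely. This forces $Fv=u$ and $F^\top u=v$. A connected component of the support graph, with rows $I$ and columns $J$, then satisfies
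$$\sum_{i\in I}u_i^2=\sum_{i\in I,\,j\in J}u_iF_{ij}v_j=\sum_{j\in J}v_j^2.$$
So the graph is connected and has at least $m+n-1$ edges. ∎

Low-rank messages of the same size do not have this property. If $G=I_n/\sqrt n$, any unbiased estimate $F$ of rank at most one has $\mathbb E\|F\|_{op}\ge\mathbb E\operatorname{tr}F=\sqrt n\,\|G\|_F$.

Matrix concentration would introduce a logarithm of the width when we add the errors of many forests. We avoid it by adding the errors one at a time.

**Lemma 1.** Under Assumption 1, square-integrable martingale differences $X_1,\dots,X_J$ satisfy
$$\mathbb Ef\Big(W+\sum_jX_j\Big)\le f(W)+\frac C2\sum_j\mathbb E|X_j|_\infty^2.$$

*Proof.* Apply (4) at $W+X_1+\dots+X_{j-1}$ with $H=X_j$. The linear term has conditional mean zero. Take expectations and sum over $j$. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and put $\bar C=C_2+4C/r$. For $0<\alpha\le1/\bar C$, Algorithm 1 satisfies
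$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|^2\le\frac{2\Delta}{\alpha T}+\frac{\alpha\bar C\sigma^2}{P}.$$

*Proof.* Let $\mathbb E_t$ denote expectation given the past. Put $g_t=\nabla f(W_t)$ and $\bar G=\frac1P\sum_pG^p$. Then
$$W_{t+1}=W_t-\alpha\bar G-\frac\alpha{rP}\sum_{p,i}(F^{p,i}-G^p).$$
Given the gradients, the summands are independent and centered. Theorem 1 gives $|F^{p,i}-G^p|_\infty\le2\|G^p\|$. By Lemma 1,
$$\mathbb E_tf(W_{t+1})\le\mathbb E_tf(W_t-\alpha\bar G)+\frac{2C\alpha^2}{rP^2}\sum_p\mathbb E_t\|G^p\|^2.$$
Assumption 2 implies
$$\frac1P\sum_p\mathbb E_t\|G^p\|^2\le\|g_t\|^2+\sigma^2,\qquad\mathbb E_t\|\bar G\|^2\le\|g_t\|^2+\frac{\sigma^2}P.$$
Applying Euclidean smoothness to the first term, we obtain
$$\mathbb E_tf(W_{t+1})\le f(W_t)-\alpha\|g_t\|^2+\frac{\bar C\alpha^2}2\Big(\|g_t\|^2+\frac{\sigma^2}P\Big).\tag{5}$$
Use $\alpha\bar C\le1$, sum over $t$ and divide by $\alpha T/2$. ∎

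**Corollary 1.** Take $r=1$, so that layer $l$ sends at most $m_l+n_l-1$ entries. With $\alpha=\min\{1/\bar C,\sqrt{2\Delta P/(\bar C\sigma^2T)}\}$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|^2\le\frac{10C\Delta}T+2\sigma\sqrt{\frac{10C\Delta}{PT}}.$$
With $r=\lceil C/C_2\rceil$, the same bound holds with $C_2$ in place of $C$.

*Proof.* Theorem 2 gives the bound $2\bar C\Delta/T+2\sigma\sqrt{2\bar C\Delta/(PT)}$. In the two cases, $\bar C\le5C$ and $\bar C\le5C_2$ respectively. ∎

Theorem 2 is the usual bound for dense S-SGD with $C_2$ replaced by $\bar C$. For $n\times n$ layers and $r=1$, the compression ratio exceeds $n/2$, yet the rate does not depend on $n$.

## 5 OPTIMAL COMMUNICATION COST

### 5.1 Protocols and the Main Bound

We now allow arbitrary algorithms. The workers write bits on a public board. Each has unlimited memory and computation, and may know its own gradient distribution at every point. The board and the public random coins determine who writes next, when the protocol stops, and the output $\hat W$. This model includes error compensation, local steps, quantization and adaptive budgets. By translation, we take $W_0=0$.

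A protocol has cost $B$ if, on every instance satisfying Assumptions 1 and 2, it writes at most $B$ bits in expectation and achieves $\mathbb E|\nabla f(\hat W)|_q\le\varepsilon$. Let $B_q^*$ be the infimum of these costs. Put $N=C\Delta/\varepsilon^2$, and for $q>1$ put
$$R=N^{q/(2q-2)},\qquad V=\frac{R\sigma^2}{C\Delta}.$$
For the Euclidean criterion $q=2$, these are $R=N$ and $V=\sigma^2/\varepsilon^2$. Implied constants in this section depend only on $q$.

**Theorem 3.** There is an absolute constant $N_0$ such that the following holds for $N\ge N_0$. If $1<q\le2$ and $w\ge R$, then
$$\Omega\big(\Lambda R\min\{P,1+V\}\big)\le B_q^*\le O\big(\Lambda R\min\{P,1+V\}\log(2+V/P)\big).$$
For the nuclear norm, $B_1^*=\Omega(\Lambda w)$, which is $\Omega(d)$ for equal square layers.

Thus a cost proportional to the perimeter is achievable for every $q\in(1,2]$, and it is impossible at $q=1$.

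### 5.2 Proof of the Lower Bound

Set $K_1=32K_0^2$, $\delta=1/(40K_1)$ and $N_0=1/(2\delta^2)$. Let $\rho=\lfloor(N/N_0)^{q/(2q-2)}\rfloor$ if $q>1$, and $\rho=w$ if $q=1$. In both cases,
$$1\le\rho\le w,\qquad\rho^{2-2/q}\le2\delta^2N.\tag{6}$$
Let $s=\max\{1,\min\{P,\lfloor\rho\sigma^2/(C\Delta)\rfloor\}\}$. We show that every protocol has cost $B=\Omega(\Lambda\rho s)$. This proves both lower bounds, since $s\ge\frac13\min\{P,1+\rho\sigma^2/(C\Delta)\}$ and $\rho=\Omega(R)$ for $q>1$.

**Step 1: the instances.** In each layer, mark $\rho$ rows if $n_l\ge m_l$, and $\rho$ columns otherwise. The number $D$ of marked entries satisfies $\rho\Lambda/2\le D\le\rho\Lambda$. Let $\Pi$ set the unmarked entries to zero. Each layer of $\Pi H$ has rank at most $\rho$, and $\Pi$ does not increase spectral norms. Therefore
$$\|\Pi H\|^2\le\rho|H|_\infty^2,\qquad|\Pi H|_1\le\rho^{1-1/q}|\Pi H|_q.\tag{7}$$

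Split the workers into $s$ groups as evenly as possible. Let $\lambda_j\le2/s$ be the fraction in group $j$, and put $\nu=\sum_j\lambda_j^2\ge1/s$. Group $j$ receives an array $U^j$ with uniform signs in the marked entries and zeros elsewhere. All signs are independent. Define
$$Y=\sum_j\lambda_jU^j,\qquad\kappa^2=K_1\nu\Lambda,\qquad a^2=\frac{2\Delta}{C\kappa^2}.$$
Workers in group $j$ have exact gradients of $\frac C{2\rho}\|\Pi W-aU^j\|^2$. Up to an additive constant, the objective is
$$f(W)=\frac C{2\rho}\|\Pi W-aY\|^2.$$

Inequality (4) follows from (7). The variance in Assumption 2 is zero if $s=1$. Otherwise it is at most
$$\frac{C^2a^2D}{\rho^2}\le\frac{2C\Delta}{K_1\nu\rho}\le\frac{C\Delta s}\rho\le\sigma^2.$$
Call $Y$ *admissible* if $|Y|_\infty\le\kappa$. In that case (7) bounds the initial gap by $Ca^2\kappa^2/2=\Delta$, so both assumptions hold.

The entries of $Y$ are independent and satisfy the hypothesis of (3). By Minkowski's inequality,
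$$\mathbb E|Y|_\infty^4\le(K_0\nu\Lambda)^2.\tag{8}$$
In particular, admissible values exist.

**Step 2: the board determines a good estimate of $Y$.** Run the protocol on these random inputs, extending its rules arbitrarily where they are undefined. Interrupt it if it is about to exceed $B/\delta$ bits. Let $\tau$ consist of the resulting board and the public coins.

If the run finishes, put $\hat Y=\Pi\hat W/a$, and let $\tilde Y$ be an admissible value nearest to $\hat Y$ in $|\cdot|_1$. If it is interrupted, put $\tilde Y=0$. Thus $\tilde Y$ is a function of $\tau$, and $|\tilde Y|_\infty\le\kappa$.

Fix an admissible input. For the uninterrupted protocol, $\nabla f(\hat W)=\frac{Ca}\rho(\hat Y-Y)$. By (7) and (6),
$$\mathbb E|\hat Y-Y|_1\le\frac{\rho^{2-1/q}\varepsilon}{Ca}=\rho\kappa\Big(\frac{\rho^{2-2/q}}{2N}\Big)^{1/2}\le\delta\rho\kappa.$$
When the run finishes, (1) and the choice of $\tilde Y$ give
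$$\|\tilde Y-Y\|^2\le2\kappa|\tilde Y-Y|_1\le4\kappa|\hat Y-Y|_1.$$
By Markov's inequality, the run is interrupted with probability at most $\delta$. The squared error is then $\|Y\|^2\le\rho\kappa^2$.

On an inadmissible input, (7) gives
$$\|\tilde Y-Y\|^2\le4\rho|Y|_\infty^2\le4\rho|Y|_\infty^4/\kappa^2.$$
Adding the three cases and using (8),
$$\mathbb E\|\tilde Y-Y\|^2\le\rho\nu\Lambda\Big(5\delta K_1+\frac{4K_0^2}{K_1}\Big)=\frac{\rho\nu\Lambda}4\le\frac{\nu D}2.$$
Now $\mathbb E\|Y\|^2=\nu D$, and the conditional mean minimizes the mean squared error. Hence
$$\mathbb E\big\|\mathbb E[Y\mid\tau]\big\|^2\ge\frac{\nu D}2\ge\frac{\rho\Lambda}{4s}.\tag{9}$$

**Step 3: such an estimate needs many bits.** For a marked entry $e$, let $M_e^j=\mathbb E[U_e^j\mid\tau]$. With the public coins fixed, the probability of a board is a product of factors that each depend on one $U^j$. So $U^1,\dots,U^s$ remain independent given $\tau$. For $j\ne j'$, this yields
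$$\mathbb E[M_e^jM_e^{j'}]=\mathbb E[U_e^jU_e^{j'}]=0.$$
With information measured in bits, Pinsker's inequality gives $\mathbb E(M_e^j)^2\le2\ln2\cdot I(U_e^j;\tau)$. Since the signs are independent,
$$\sum_{j,e}I(U_e^j;\tau)\le I(U^1,\dots,U^s;\tau)\le B/\delta.$$
The last step holds because the public coins are independent of the input and, given them, there are at most $2^{B/\delta}$ final boards. Consequently,
$$\mathbb E\big\|\mathbb E[Y\mid\tau]\big\|^2=\sum_{j,e}\lambda_j^2\,\mathbb E(M_e^j)^2\le\frac{8\ln2\cdot B}{s^2\delta}.$$
Comparing with (9) gives $B\ge\delta\Lambda\rho s/(32\ln2)$. ∎

### 5.3 Proof of the Upper Bound

We first reduce every $q>1$ to the Euclidean case. Put $\eta^2=3C\Delta(3N)^{-q/(2q-2)}$, so that $C\Delta/\eta^2=\Theta(R)$ and $\sigma^2/\eta^2=\Theta(V)$.

**Lemma 2.** Let $K\ge1$ and $\alpha=1/(2KC)$. Suppose that an iteration satisfies
$$\mathbb E_tf(W_{t+1})\le f(W_t)-\alpha\|g_t\|^2+\frac{KC\alpha^2}2\big(\|g_t\|^2+\eta^2\big),\tag{10}$$
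where $g_t=\nabla f(W_t)$. Let $T=\lceil2\Delta/(\alpha\eta^2)\rceil=O(KR)$, and choose $\hat W$ uniformly from $W_0,\dots,W_{T-1}$. Then $\mathbb E\|\nabla f(\hat W)\|^2\le\eta^2$ and $\mathbb E|\nabla f(\hat W)|_q^2\le\varepsilon^2$.

*Proof.* The right side of (10) equals $f(W_t)-\frac{3\alpha}4\|g_t\|^2+\frac\alpha4\eta^2$. Summing gives
$$\mathbb E\|\nabla f(\hat W)\|^2\le\frac{4\Delta}{3\alpha T}+\frac{\eta^2}3\le\eta^2.$$
It also gives $\mathbb Ef(W_t)-\inf f\le3\Delta/2$ for $t<T$.

The norms $|\cdot|_1$ and $|\cdot|_\infty$ are dual. Minimizing the right side of (4) over $H$ therefore shows that $|\nabla f(W)|_1^2\le2C(f(W)-\inf f)$. Hence $\mathbb E|\nabla f(\hat W)|_1^2\le3C\Delta$. By (1) and Hölder's inequality,
$$\mathbb E|\nabla f(\hat W)|_q^2\le(3C\Delta)^\theta(\eta^2)^{1-\theta}=\varepsilon^2.\qquad∎$$

**The protocol.** Let $s=\min\{P,\lceil1+\sigma^2/\eta^2\rceil\}$. Each round uses $s$ gradient estimates $G_1,\dots,G_s$. If $s<P$, draw $s$ workers uniformly with replacement and take a fresh gradient from each. If $s=P$, let every worker average $\lceil1+\sigma^2/(P\eta^2)\rceil$ fresh gradients. In both cases the mean $\bar G$ of the estimates is unbiased, and
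$$\mathbb E_t\|\bar G-g_t\|^2\le\eta^2,\qquad\frac1s\sum_j\mathbb E_t\|G_j\|^2\le\|g_t\|^2+\sigma^2.\tag{11}$$

For layer $l$, put $k_l=m_l+n_l$ and $\delta_l=\eta\sqrt{sk_l/\Lambda}$. Draw $k_l$ public $m_l\times n_l$ matrices $Z$ with independent standard Gaussian entries. For each $Z$, the holder of $G_j$ rounds $\langle G_j^{(l)},Z\rangle/\delta_l$ to an adjacent integer, independently and without bias, and posts it. Let $y_Z$ be $\delta_l$ times the mean of these integers. The update is
$$W_{t+1}^{(l)}=W_t^{(l)}-\frac\alpha{k_l}\sum_Zy_ZZ.$$

**Convergence.** Given the gradients and $Z$, the variable $y_Z$ has mean $\langle\bar G^{(l)},Z\rangle$ and variance at most $\eta^2k_l/\Lambda$. Given the gradients alone, $y_ZZ$ thus has mean $\bar G^{(l)}$. By Cauchy–Schwarz and (3),
$$\mathbb E\|y_ZZ-\bar G^{(l)}\|_{op}^2\le4\,\mathbb E\|y_ZZ\|_{op}^2\le4K_0k_l\Big(\sqrt3\,\|\bar G^{(l)}\|_F^2+\frac{\eta^2k_l}\Lambda\Big).$$
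The update direction is $g_t$ plus the martingale differences $\bar G-g_t$ and $(y_ZZ-\bar G^{(l)})/k_l$. By (11), their expected squared $|\cdot|_\infty$ norms sum to at most
$$\eta^2+4K_0\big(\sqrt3\,\mathbb E_t\|\bar G\|^2+\eta^2\big)\le12K_0\big(\|g_t\|^2+\eta^2\big).$$
Apply Lemma 1 at $W_t-\alpha g_t$ and then (4). This gives (10) with $K=13K_0$, so $T=O(R)$ rounds suffice.

**Cost.** The protocol posts $Ts\Lambda$ integers. Each has second moment at most $1+\mathbb E\|G_j^{(l)}\|_F^2/\delta_l^2$. By (11) and Lemma 2, the average of these second moments is at most
$$1+\frac{\eta^2+\sigma^2}{s\eta^2}\le2+\frac{\sigma^2}{P\eta^2}.$$
A prefix-free code uses $O(\log(2+z^2))$ bits for an integer $z$. By Jensen's inequality, the expected cost is $O(Ts\Lambda\log(2+V/P))$. This completes the proof of Theorem 3. ∎

### 5.4 Optimality of Forests

The protocol above needs $m+n$ dense random matrices per layer. Forests nearly match its cost without them.

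**Corollary 2.** Assume the conditions of Theorem 3 with $q>1$.

(a) Let $q=2$ and $\sigma^2=P\varepsilon^2$, so that dense S-SGD and LFS-SGD both finish in $O(N)$ iterations. Any protocol that does so must write, in the worst case, an average of $\Omega(\Lambda)$ bits per worker and iteration.

(b) LFS-SGD with sampled workers and rounded values reaches the target with $O(\Lambda R(1+V))$ entries and $O(\Lambda R(1+V)\log(d(2+V)))$ expected bits. When $V=O(P)$, this is optimal up to the logarithm.

*Proof.* For (a), Theorem 3 gives $B_2^*=\Omega(\Lambda NP)$.

For (b), take $r=1$ and draw $\lceil1+\sigma^2/\eta^2\rceil$ workers uniformly with replacement in each round. The draws themselves satisfy Assumption 2, so (5) gives (10) with $K=5$. Round each transmitted value without bias to an adjacent multiple of $\eta/\sqrt\Lambda$. This adds a centered error of norm at most $\eta$ to the update direction, and Lemma 1 gives (10) with $K=6$.

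Lemma 2 now bounds the number of rounds by $O(R)$. A position takes $O(\log(2d))$ bits, and each unrounded value is at most $\|G^p\|$ in magnitude. Jensen's inequality bounds the length of the values as in Section 5.3. ∎

Unlimited precision does not remove the dependence on $\Lambda$ for sparse updates. Take any integer $\rho<N$ with $1\le\rho\le w$. Let $f(W)=\frac C{2\rho}\|\Pi W-aU\|^2$, where $U$ is a sign array on the marked entries and $a^2=2\rho\Delta/(CD)$. Assumption 1 holds, and any $W$ with at most $D/2$ nonzero entries has $\|\nabla f(W)\|^2\ge C\Delta/\rho>\varepsilon^2$. So more than $\rho\Lambda/4$ entries must be updated. For $q=2$ and $\sigma=O(\varepsilon)$, the entry count in (b) is therefore optimal up to a constant.

### 5.5 Limits of Error Compensation

We finally show that no better analysis of LAGS-SGD could give Corollary 1.

**Theorem 4.** Consider one $m\times n$ layer with $m\ge2$, and let $N\ge8$. There is a convex quadratic satisfying Assumption 1 with the following property. Iteration (2), with exact gradients, any constant $\alpha>0$ and any rule for selecting at most $k$ entries, has $\|\nabla f(W_t)\|>\varepsilon$ for all
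$$t\le\sqrt{\frac{N\,mn}{96k}}.$$

*Proof.* Let $d'=(m-1)n\ge mn/2$. Let $J$ have a zero first row and all other entries equal to $1/\sqrt{d'}$. Define
$$f(W)=\frac C4\Big(W_{11}-\frac{4\varepsilon}C\Big)^2+\frac{2\varepsilon^2}\Delta\Big(\langle J,W\rangle-\frac\Delta{2\varepsilon}\Big)^2.$$
Both $|H_{11}|$ and $|\langle J,H\rangle|$ are at most $\|H\|_{op}$. Since $N\ge8$, inequality (4) holds and $f(0)\le\Delta$. The gradients of the two terms have disjoint supports, and each has norm $2\varepsilon$ at $W_0=0$.

Suppose first that $\alpha\ge4/C$. The entry $W_{11}$ is constant between its transmissions. A transmission that releases $j\ge1$ accumulated gradients multiplies $W_{11}-4\varepsilon/C$ by $1-j\alpha C/2$, whose magnitude is at least one. So the gradient norm never falls below $2\varepsilon$.

Now suppose that $\alpha<4/C$. We show by induction that $|\langle J,W_t\rangle|<\Delta/(4\varepsilon)$ in the stated range. This holds at $t=0$. While it holds, the gradient of the second term has norm strictly between $\varepsilon$ and $3\varepsilon$, and its entries have magnitude at most $3\varepsilon/\sqrt{d'}$.

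After $t\ge1$ steps, $W_t$ has at most $tk$ nonzero entries. Each is $-\alpha$ times a sum of at most $t$ earlier gradient entries. Hence
$$|\langle J,W_t\rangle|\le\frac{3\alpha\varepsilon kt^2}{d'}<\frac{24\varepsilon kt^2}{Cmn}\le\frac\Delta{4\varepsilon},$$
which completes the induction. ∎

On an $n\times n$ layer with $k=2n-1$, LAGS-SGD thus needs $\Omega(\sqrt{Nn})$ iterations on this function, even with one worker. LFS-SGD needs $O(N)$ iterations with the same number of entries.

## 6 SYSTEM IMPLICATIONS

Shi et al. [1] observed that selecting the entries can take longer than sending them. A forest can be sampled in nearly linear time.

**Proposition 2.** $\mathrm{Forest}(G)$ can be sampled with $O(mn\log(2mn))$ arithmetic operations.

*Proof.* Theorem 1 holds for any order of the cycle steps. Split $\mu$ in half along its longer side, and recursively reduce each half to a forest. Then insert the $O(m+n)$ remaining edges one at a time into a forest stored with parent pointers, cancelling a cycle whenever one appears.

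A simple path in the bipartite graph has at most $2\min\{m,n\}$ edges. Finding the cycle, updating it, deleting its zero edges and re-rooting a tree therefore take $O(\min\{m,n\})$ operations per insertion. Each level of the recursion costs $O(mn)$, and there are $O(\log(2mn))$ levels. ∎

With a local batch of size $b$, backpropagation through a fully connected layer takes $\Theta(bmn)$ operations. Gathering the forests delivers at most $Pr(m+n)$ entries to each worker. The communication-to-computation ratio is thus $O(Pr/(b\min\{m,n\}))$. For fixed $P$, $r$ and $b$, it vanishes as the layer widens, whereas a fixed compression ratio leaves it unchanged.

With $r=1$, the compression ratio is about 461 for a $512\times4608$ convolution and about 2048 for a $4096\times4096$ layer. These are of the same order as the ratios of 250 and 1000 used in [1].

## 7 CONCLUSION

We showed that, under spectral smoothness, an $m\times n$ layer needs only $m+n-1$ entries per iteration to keep the convergence rate and linear speedup of dense S-SGD. For wide models, a lower bound for arbitrary protocols shows that the total perimeter of the layers determines the cost of communication. Error-compensated sparsification of the form (2) cannot give a width-independent rate at this budget.

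These are worst-case results, and we have not run experiments. On a problem with $C\gg C_2$, matching the Euclidean rate by Corollary 1 takes about $C/C_2$ forests per layer. The factor $\min\{P,1+V\}$ in the lower bound relies on workers holding different data. The exact cost for widths below $R$, and the logarithmic gap when $V\gg P$, are not settled here.
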